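# Fixed-size scenario algorithms for robust optimization problems: a threshold at d+1 scenarios per constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust optimization problem can be solved through relaxations that enforce each constraint at finitely many scenarios. The adversarial approach lets the scenario lists grow. The nominal approach keeps one scenario per constraint and needs $O(1/\epsilon^2)$ solves. We ask what can be achieved with lists of a fixed length $k$, and find a sharp threshold at the dimension $d$ of the uncertainty. With $k\le d$, every method needs $\Omega(1/\epsilon^2)$ solves, even for biaffine constraints. With $k=d+1$, a deterministic method needs only $O(d^2/\epsilon)$ solves for all convex-concave constraints that are Lipschitz in the uncertainty. No smoothness or Slater point is required, and the bound is independent of the numbers of variables and constraints. For fixed $d$ and $k>d$, the optimal number of solves is $\Theta(1+k^{-1/d}/\epsilon)$. For lists of polynomial length, at least a constant multiple of $d$, we also determine the dependence on $d$ up to logarithms.

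## 1. Introduction

In robust optimization (RO), a decision must satisfy each constraint for all parameter values in an uncertainty set:

$$
v^*=\min_{x\in X}\Big\{c^\top x:\ f_i(x):=\max_{z\in Z^i}g_i(x,z)\le 0,\quad i\in[m]\Big\}. \tag{1}
$$

Here $X\subseteq\mathbb R^n$ and $Z^i\subset\mathbb R^d$ are convex, and $g_i$ is convex in $x$ and concave in $z$. Often $d$ is much smaller than $n$. For example, the largest instances of Postek and Shtern (2021) have $n=3600$ and $d=30$.

**Standard methods.** Two classical methods rely on a solver for the problem without uncertainty. The *adversarial approach* (Mutapcic and Boyd 2009) replaces each $Z^i$ by a list of scenarios and appends violated ones after each solve. Its subproblems keep growing, and its known iteration bound is exponential in the dimension. The *nominal approach* (Ben-Tal et al. 2015) keeps one scenario per constraint, moves it by online gradient ascent, and averages the solutions. It needs $O(1/\epsilon^2)$ solves, regardless of $n$ and $m$.

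First-order methods avoid the solver altogether. Those of Ho-Nguyen and Kılınç-Karzan (2018) take about $1/\epsilon^2$ iterations, which can be improved under strong convexity and smoothness assumptions (Ho-Nguyen and Kılınç-Karzan 2019). Postek and Shtern (2021) use a lifted Lagrangian to obtain $O(1/\epsilon^2)$ iterations in general and $O(1/\epsilon)$ for biaffine constraints.

**Need for an intermediate approach.** The growth of the scenario lists is one of the motivations of Postek and Shtern. Yet a saddle point of their Lagrangian contains just one scenario per constraint, and these scenarios reproduce $v^*$. Long lists are therefore unnecessary for certifying the optimal value. This leaves open how long the lists must be to reach a robust solution quickly.

**Research questions.**

1. *How many scenarios per constraint must a subproblem contain for $O(1/\epsilon)$ solves to suffice, and is biaffinity needed?*
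2. *What is the optimal number of solves for a given list length?*

**Contribution.** The answer to the first question is exactly $d+1$, and biaffinity is not needed. Any $d$ scenarios lie in a hyperplane, so the solver can tilt a constraint about that hyperplane at no cost. We place $d+1$ scenarios around the mean of a distribution over the uncertainty set. Any tilt *or curvature* then lowers the mean value of the constraint. This decrease cancels the error term responsible for the $1/\epsilon^2$ rate.

Table 1 gives our answers to the second question. Biaffinity is worth a factor of up to $\sqrt d$, but does not change the exponent of $\epsilon$.

**Table 1.** Optimal number of solves, uniformly in $n$ and $m$.

| Scenarios per constraint | Constraints | Solves |
|---|---|---|
| $k\le d$ | general or biaffine | $\Theta(\epsilon^{-2})$ |
| $k\ge d+1$, with $d$ fixed | general | $\Theta(1+k^{-1/d}\epsilon^{-1})$ |
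| $2d\le k\le d^{O(1)}$ | general | $\tilde\Theta(\min\{\epsilon^{-2},\,d\,\epsilon^{-1}\})$ |
| $C_0d\le k\le d^{O(1)}$ | biaffine | $\tilde\Theta(\min\{\epsilon^{-2},\,\sqrt d\,\epsilon^{-1}\})$ |

The upper bound $O(\epsilon^{-2})$ is that of Ben-Tal et al. (2015). In the last two rows $d$ is large, $C_0$ is an absolute constant, and $\tilde\Theta$ hides powers of $\log(d/\epsilon)$.

The closest earlier idea is due to Bhaskara et al. (2023). They show that an online learner charged for the better of two random points has regret independent of the horizon, because the benefit of the choice pays for the usual stability term. We use the same cancellation. Their adversary, however, does not see the points, whereas a solver receives them as input. Theorem 4 shows that two points, and even $d$ points, then do not improve the rate. Bubeck et al. (2021) study a related model with $k$ points per round, in which the benchmark also has $k$ points. Combining reweighting with small subproblems goes back to Clarkson (1995), whose subproblem size depends on $n$.

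**Paper structure.** Section 2 defines the model and proves the main inequality. Section 3 presents the algorithm and states its guarantees, which Section 4 derives in a unified way. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the Appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. Norms are Euclidean, $B$ is the unit ball of $\mathbb R^d$, and $\sigma_K(v)=\max_{z\in K}v^\top z$. Logarithms are natural.

## 2. Problem setting and assumptions

### 2.1. Introduction

**Assumption 1.** The set $X$ and the functions $g_i(\cdot,z)$ are convex, and (1) has an optimal solution.

**Assumption 2.** Each $Z^i\subseteq B$ is compact and convex with nonempty interior. For every $x\in X$, the function $g_i(x,\cdot)$ is concave and $1$-Lipschitz on $Z^i$.

The constants are a normalization. For sets of radius $R$ and Lipschitz constant $G$, all bounds on constraint violations are multiplied by $GR$. An *$\epsilon$-solution* is a point $x\in X$ with $c^\top x\le v^*$ and $\max_i f_i(x)\le\epsilon$.

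A *$k$-scenario oracle* receives nonempty sets $S_i\subseteq Z^i$ with $|S_i|\le k$ and returns a point satisfying

$$
x\in X,\qquad c^\top x\le v^*,\qquad g_i(x,s)\le 0\quad (s\in S_i,\ i\in[m]). \tag{2}
$$

Any optimal solution of the relaxation of (1) with $S_i$ in place of $Z^i$ qualifies, so $v^*$ need not be known. The oracle's choice among valid answers may depend on earlier calls.

As in the nominal approach, a method knows $c$, $g_i$ and $Z^i$, and accesses $X$ only through the oracle. We count oracle calls. Table 1 gives the least number of calls with which a possibly randomized method finds an $\epsilon$-solution with probability at least $1/2$, for every instance and every valid oracle.

### 2.2. From a distribution to a short list of scenarios

In the lifted Lagrangian, a distribution over scenarios can be replaced by its mean, because $g(\mathbb E z)\ge\mathbb E g(z)$ for concave $g$. Thus a single scenario enforces $\mathbb E g\le0$. We now show that a short list enforces this inequality with a margin.

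Let $Z$ be one of the uncertainty sets, and let $\mu$ be a probability measure on $Z$ with mean $\bar z$. Its centroid body is

$$
\Gamma_\mu=\{\mathbb E[w(z)(z-\bar z)]:\ w \text{ measurable},\ |w|\le1\}.
$$

This set is compact, convex and symmetric, with support function $\mathbb E|v^\top(z-\bar z)|$.

**Definition 1.** For $0<\rho\le1/4$, a finite set $S$ is a *$\rho$-frame* for $\mu$ if

$$
\rho\,\Gamma_\mu\ \subseteq\ \operatorname{conv}S-\bar z\ \subseteq\ \tfrac18\Gamma_\mu. \tag{3}
$$

**Proposition 1.** *If $S$ is a $\rho$-frame for $\mu$, then $S\subseteq Z$, and every concave Lipschitz function $g$ on $Z$ that is nonpositive on $S$ satisfies*

$$
\mathbb E g+\frac\rho2\,\mathbb E|g-\mathbb E g|\le0. \tag{4}
$$

*For affine $g$, it suffices that $S\subseteq Z$ satisfy the left inclusion in (3).*

*Proof.* Write $S=\{s_a\}$. By the left inclusion, there are convex weights $\alpha_a$ with $\sum_a\alpha_as_a=\bar z$. Put $s_a'=\bar z+2(s_a-\bar z)$. By the right inclusion, $s_a'-\bar z=\mathbb E[w_a(z-\bar z)]$ for some functions with $|w_a|\le1/4$. Define

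$$
w_a'=w_a-\mathbb E w_a,\qquad p_a=1+w_a'-\sum_b\alpha_bw_b'.
$$

Then

$$
0\le p_a\le2,\qquad \mathbb E p_a=1,\qquad \mathbb E[p_az]=s_a',\qquad \sum_a\alpha_ap_a=1.
$$

In particular $s_a'\in Z$, and hence $s_a\in Z$.

A concave Lipschitz function has a supergradient $v$ at $\bar z$. We can therefore write

$$
g(z)=\beta+v^\top(z-\bar z)-h(z),
$$

where $h\ge0$ is convex and $h(\bar z)=0$. Let $H=\mathbb E h$ and $V=\mathbb E|v^\top(z-\bar z)|$. Using $g(s_a)\le0$, convexity of $h$, and Jensen's inequality,

$$
\beta+v^\top(s_a-\bar z)\le h(s_a)\le\tfrac12h(s_a')\le\tfrac12\mathbb E[p_ah].
$$

Averaging with the weights $\alpha_a$ gives $\beta\le H/2$. Maximizing over $a$, and using (3) and $p_a\le2$, gives $\beta+\rho V\le H$. Thus $-\mathbb E g=H-\beta\ge\max\{H/2,\rho V\}$, and

$$
\mathbb E|g-\mathbb E g|\le V+2H\le(1/\rho+4)(-\mathbb E g)\le(2/\rho)(-\mathbb E g).
$$

If $g$ is affine, take $h=0$. The left inclusion alone then gives $\beta+\rho V\le0$, which implies (4). □

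## 3. Algorithms with a fixed number of scenarios

The algorithm replaces the worst-case scenario by a distribution over bad scenarios, and passes a frame of this distribution to the solver. It takes as input a rule assigning a probability measure $\mu_i[F]$ on $Z^i$ to each concave Lipschitz function $F$.

> **FSA: Fixed-size Scenario Algorithm**
>
> **Input:** $N\in\mathbb N$, $\rho\in(0,1/4]$, and rules $\mu_i[\cdot]$.
>
> **Initialization:** $F_i^0=0$ for $i\in[m]$, and $\bar x^0=0$.
>
> **General step:** For $t\in[N]$:
>
> 1. For each $i$, choose a $\rho$-frame $S_i^t$ for $\mu_i[F_i^{t-1}]$.
> 2. Call the oracle with $S_1^t,\dots,S_m^t$ to obtain $x^t$.
> 3. Set $\bar x^t=\frac{t-1}{t}\bar x^{t-1}+\frac1tx^t$ and $F_i^t=t\,g_i(\bar x^t,\cdot)$.
>
> **Output:** $\bar x^N$.

Only the running average is carried from one iteration to the next. Step 1 is separable over the constraints.

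### 3.1. Constructing the frames

For $j\in[d]$, split the coordinates into $j$ nonempty groups of size at most $\lceil d/j\rceil$. In each of the corresponding subspaces, take a regular simplex centered at the origin whose vertices have norm one. Let $P_j$ be the set of all $d+j$ vertices.

**Proposition 2.** *Let $\mu$ be a probability measure on $Z$ with mean $\bar z$.*

*(i) There is a $1/(24d)$-frame for $\mu$ with at most $d+1$ points.*

*(ii) If $\mu$ has a log-concave density and covariance matrix $\Sigma$, then*

$$
S=\bar z+\tfrac1{32}\Sigma^{1/2}P_j \tag{5}
$$

*is a $\sqrt j/(64d)$-frame for $\mu$.*

*(iii) Under the assumption of (ii), some $S\subseteq Z$ with at most $C_0d$ points satisfies the left inclusion in (3) with $\rho=1/4$. The constant $C_0$ is absolute.*

The points (5) resemble the sigma points of nonlinear filtering (Julier and Uhlmann 2004).

### 3.2. Convergence guarantees

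Our first rule is continuous exponential weighting. Let $L=\log(6N)$ and $\eta=\rho\sqrt d/(4\sqrt L)$. The *Gibbs rule* gives $\mu_i[F]$ the density on $Z^i$ proportional to

$$
\exp\big(\eta F(z)-d\|z\|^2/2\big). \tag{6}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run FSA with the Gibbs rule.*

*(a) With $\rho=\sqrt j/(64d)$ and the $d+j$ scenarios (5), the output is an $\epsilon$-solution for*

$$
\epsilon=\frac{512\,(dL)^{3/2}}{\sqrt j\,N}.
$$

*(b) Suppose each $g_i(x,\cdot)$ is affine. With $\rho=1/4$ and the sets of Proposition 2(iii) in Step 1, the output is an $\epsilon$-solution for*

$$
\epsilon=\frac{32\sqrt d\,L^{3/2}}{N}.
$$

A multiscale rule removes the logarithm, at the price of a larger power of $d$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $k\ge d+1$, a deterministic method with $N$ calls to a $k$-scenario oracle finds an $\epsilon$-solution for*

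$$
\epsilon=\frac{C\,d^2\,k^{-1/d}}{N},
$$

*where $C$ is an absolute constant.*

These guarantees differ from those of Postek and Shtern (2021) in three respects.

1. *Assumptions.* No Slater point, multiplier bound or bound on $X$ is used.
2. *Rate.* The rate $1/N$ holds for nonsmooth constraints with arbitrary convex-concave coupling.
3. *Cost.* An iteration solves a problem with at most $km$ scenario constraints, which is more expensive than a first-order step.

### 3.3. Implementation

The scenarios (5) require the mean and covariance of a $d$-dimensional log-concave density. These can be estimated by sampling (Lovász and Vempala 2007), and moderate accuracy is enough. Suppose that

$$
\Sigma/4\preceq\hat\Sigma\preceq4\Sigma,\qquad \|\Sigma^{-1/2}(\hat z-\bar z)\|\le\sqrt j/(1024d).
$$

The inclusions in the proof of Proposition 2(ii) then show that $\hat z+\hat\Sigma^{1/2}P_j/128$ is a $\sqrt j/(1024d)$-frame. The multiscale rule, in contrast, uses a net of size exponential in $d$. Its purpose is to establish the exact number of solves.

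If the oracle satisfies the scenario constraints only up to $\delta$, the proofs apply to $g_i-\delta$. The bounds then increase by $\delta$.

**Remark 1 (nonconcave constraints).** Suppose $g_i(x,z)=a_i(x)^\top\phi(z)+b_i(x)$ is convex in $x$, where $\phi:Z^i\to\mathbb R^p$ is continuous and $a_i$ is bounded on $X$. Replacing $\phi(z)$ by a point of $\operatorname{conv}\phi(Z^i)$ gives an equivalent constraint that is affine in the uncertainty. By Carathéodory's theorem, each new scenario is implied by $p+1$ original ones. Theorem 2 thus gives the rate $O(p^2/N)$ with $(p+1)^2$ original scenarios per constraint. Taking $\phi(z)=(z,zz^\top)$ covers the quadratic constraints in Section 5 of Postek and Shtern (2021), for which they note that the single-scenario iteration has no convergence guarantee.

## 4. Convergence results

### 4.1. Soft maxima

We analyze both rules through one property. All functions in the next definition are concave and Lipschitz on $Z$.

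**Definition 2.** A rule $\mu[\cdot]$ *admits a $(\rho,A)$-soft maximum* for horizon $N$ if there is a real-valued functional $\Phi$ with the following properties.

(a) $\Phi(0)=0$, and $F\le F'$ implies $\Phi(F)\le\Phi(F')$.

(b) For every $F$ and every $1$-Lipschitz $g$, with expectations under $\mu[F]$,

$$
\Phi(F+g)\le\Phi(F)+\mathbb E g+\frac\rho2\mathbb E|g-\mathbb E g|+\frac AN.
$$

(c) $\max_ZF\le\Phi(F)+A$ whenever $F$ is $N$-Lipschitz.

**Theorem 3.** *If every rule $\mu_i[\cdot]$ admits a $(\rho,A)$-soft maximum for horizon $N$, then FSA returns a $(2A/N)$-solution. For constraints affine in $z$, the sets $S_i^t\subseteq Z^i$ need only satisfy the left inclusion in (3).*

*Proof.* By (2) and averaging, $\bar x^N\in X$ and $c^\top\bar x^N\le v^*$. Fix $i$. Convexity in $x$ gives

$$
F_i^t\le F_i^{t-1}+g_i(x^t,\cdot).
$$

The function $g_i(x^t,\cdot)$ is nonpositive on $S_i^t$. Properties (a) and (b), together with Proposition 1, give $\Phi(F_i^t)\le\Phi(F_i^{t-1})+A/N$. Hence $\Phi(F_i^N)\le A$, and (c) yields $Nf_i(\bar x^N)=\max F_i^N\le2A$. □

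### 4.2. The two rules

**Proposition 3.** *The Gibbs rule admits a $(\rho,A)$-soft maximum with $A=4\sqrt d\,L^{3/2}/\rho$.*

**Proposition 4.** *For every $N$ and $\rho\in(0,1/4]$, some rule admits a $(\rho,A)$-soft maximum with $A=900d/\rho$.*

*Proof of Theorem 1.* The density (6) is log-concave. Apply Theorem 3 with Proposition 3 and parts (ii) and (iii) of Proposition 2. □

*Proof of Theorem 2.* Propositions 2(i) and 4 and Theorem 3 give a violation of at most $43200\,d^2/N$ with $d+1$ scenarios.

For general $k$, let $q=\lfloor k/(d+1)\rfloor$. By the volume bound on covering numbers, $B$ is covered by at most $q$ closed balls of radius $r=\min\{1,3q^{-1/d}\}$. Since $q\ge k/(2d+2)$ and $(2d+2)^{1/d}\le4$, we have $r\le12k^{-1/d}$.

Intersect $Z^i$ with these balls. The pieces with nonempty interior still cover $Z^i$, because their union is closed and dense in it. Treat each piece as a separate robust constraint with $d+1$ scenarios. This uses at most $k$ scenarios per original constraint. After translating and rescaling each piece, the first bound gives a violation of at most $43200\,d^2r/N$. □

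## 5. Lower bounds

Let $\omega=2\log(ek)/d$.

**Theorem 4.** *Consider any randomized method that makes $N$ calls to a $k$-scenario oracle. There are an instance satisfying Assumptions 1 and 2 and a valid oracle such that, with probability at least $7/8$, the output $x$ lies outside $X$ or has $\max_if_i(x)\ge\zeta$. One may take:*

*(i) $\zeta=2^{-14}N^{-1/2}$ if $k\le d$;*

*(ii) $\zeta=2^{-14}\min\{N^{-1/2},(\sqrt\omega\,N)^{-1}\}$ if $\omega\le2^{-10}$;*

*(iii) $\zeta=2^{-14}\min\{N^{-1/2},(\omega N)^{-1}\}$ if $\omega\le2^{-10}$;*

*(iv) $\zeta=k^{-1/d}/(4N)$ for all $k$ and $d$.*

*In (i) and (ii), the instance is biaffine.*

Parts (i), (iv), (iii) and (ii) give the lower bounds in the four rows of Table 1, respectively. The matching upper bounds follow from Theorem 2, Theorem 1(a) with $j=d$, Theorem 1(b), and the nominal approach.

The proof uses a game. In round $t\in[N]$, a player names nonempty sets $S_{it}\subseteq B$, $i\in[m]$, of at most $k$ points each. A responder then names concave $1$-Lipschitz functions $\varphi_{it}:B\to[-2,2]$ that are nonpositive on $S_{it}$. The responder *wins at level $\zeta$* if there are $z_1,\dots,z_m\in B$ such that

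$$
\frac1m\sum_{i=1}^m\varphi_{it}(z_i)\ge2\zeta\qquad\text{for every }t\in[N]. \tag{7}
$$

In terms of the lifted Lagrangian, (7) describes one dual point, with all multipliers equal to $1/m$, that certifies a violation in every round.

**Lemma 1.** *If a randomized responder wins at level $\zeta$ with probability at least $7/8$ against every player, then the conclusion of Theorem 4 holds for this $\zeta$. If all responses are affine, the instance can be taken biaffine.*

*Proof.* The possible responses form a compact set in the uniform norm. Take a finite $\zeta/2$-net of this set, shift it down by $\zeta/2$, and add the zero function. The resulting family $\mathcal F$ contains, for each response $\varphi$, a function $\psi$ with $\varphi-\zeta\le\psi\le\varphi$. In the affine case, use a net of affine functions.

For each tuple $\psi=(\psi_1,\dots,\psi_m)\in\mathcal F^m$, let $e_\psi$ be a coordinate vector and let $r_\psi$ be an independent uniform label in $[0,1]$. Set $c=0$, $Z^i=B$, and

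$$
X=\operatorname{conv}\{(e_\psi,r_\psi e_\psi):\psi\in\mathcal F^m\},\qquad 
g_i((x,x'),z)=\sum_\psi x_\psi\,\psi_i(z).
$$

The vertex of the zero tuple is robustly feasible, so both assumptions hold. The oracle runs the responder, rounds its answer down to a tuple in $\mathcal F^m$, and returns the corresponding vertex. This vertex satisfies (2).

A point of $X$ with $x_\psi>0$ has $x'_\psi/x_\psi=r_\psi$. Conditional on the transcript, the labels of the vertices not returned are still uniform. Almost surely, therefore, an output in $X$ is a convex combination of returned vertices. On the event (7), every such combination satisfies

$$
\max_if_i\ge\frac1m\sum_ig_i(\cdot,z_i)\ge\zeta.
$$

By averaging, we can fix the labels and the responder's random choices so that the failure probability remains at least $7/8$. □

The Appendix constructs the responders. The first follows the standard random-sign argument for regret lower bounds (see Cesa-Bianchi and Lugosi 2006), run on many constraints at once so that no reweighting of the iterates helps. The third uses curvature to satisfy the named scenarios while losing little at the final worst case. This produces the additional factor $\sqrt d$.

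## 6. Conclusions

One scenario per constraint suffices to certify the value of a robust problem at a saddle point. To solve the problem in $O(1/\epsilon)$ calls to a scenario solver, uniformly in $n$ and $m$, exactly $d+1$ are needed. In fixed dimension, further scenarios save only a factor of order $k^{1/d}$.

Our results leave two questions open. For $d<k<2d$, the upper and lower bounds for general constraints differ by a factor of up to $\sqrt{d/(k-d)}$, besides logarithms. Also, the lower bounds do not cover methods that change the solver's objective or access $X$ directly. We have not optimized the constants or tested the algorithm numerically.

## Appendix: Proofs

### Proof of Proposition 2

**(i)** Let $r$ be the dimension of the span of $\Gamma_\mu$. If $r=0$, take $S=\{\bar z\}$. Otherwise, choose $b_1,\dots,b_r\in\Gamma_\mu$ that maximize the absolute determinant in this span (an Auerbach basis). By Cramer's rule, every point of $\Gamma_\mu$ has coordinates in $[-1,1]$ in this basis. Put

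$$
S=\bar z+\tfrac18\Big\{b_1,\dots,b_r,\,-\tfrac1r\textstyle\sum_ab_a\Big\}.
$$

The right inclusion in (3) follows from symmetry and convexity. For $v\in\mathbb R^d$, let $y_a=v^\top b_a$ and

$$
\kappa=\max\Big\{y_1,\dots,y_r,-\tfrac1r\textstyle\sum_ay_a\Big\}=8\,\sigma_{S-\bar z}(v)\ge0.
$$

Then

$$
\sigma_{\Gamma_\mu}(v)\le\sum_a|y_a|=2\sum_a(y_a)_+-\sum_ay_a\le3r\kappa\le24d\,\sigma_{S-\bar z}(v),
$$

which proves the left inclusion.

**(ii)** For $v\ne0$, the variable $Y=v^\top(z-\bar z)$ is centered and log-concave, with standard deviation $s=\|\Sigma^{1/2}v\|$. Such a variable has density at most $1/s$ and satisfies $\mathbb P(Y\ge0)\ge1/e$ (Lovász and Vempala 2007, Lemmas 5.4 and 5.5). Hence

$$
s\ge\mathbb E|Y|\ge\int_0^{s/2}(1-2u/s)\,du=s/4.
$$

With $\mathcal E=\Sigma^{1/2}B$, this says that $\mathcal E/4\subseteq\Gamma_\mu\subseteq\mathcal E$.

A regular $q$-dimensional simplex of circumradius one has inradius $1/q$. Every group of coordinates has size at most $2d/j$, and every unit vector has norm at least $1/\sqrt j$ on some group. Therefore

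$$
\frac{\sqrt j}{2d}B\subseteq\operatorname{conv}P_j\subseteq B.
$$

Multiplying by $\Sigma^{1/2}/32$ gives (3).

**(iii)** With $Y$ and $s$ as above, $\mathbb P(Y\ge s/4)\ge1/e-1/4>1/10$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the $\epsilon$-net theorem (Haussler and Welzl 1987), some set $S\subseteq Z$ of $O(d)$ points meets every halfspace of measure at least $1/10$. Thus $\sigma_{S-\bar z}(v)\ge s/4\ge\sigma_{\Gamma_\mu}(v)/4$ for every $v\neq0$. □

### Proof of Proposition 3

Define $\Phi(F)=\eta^{-1}\log\int e^{\eta F}d\mu[0]$, and note that $A=dL/\eta$. Property (a) is immediate.

**Property (b).** We use the following consequence of the logarithmic Sobolev inequality (Bobkov and Ledoux 2000). Suppose a probability measure on a convex set has density $e^{-W}$, where $W-d\|\cdot\|^2/2$ is convex. Then every $1$-Lipschitz $g$ satisfies

$$
\mathbb E e^{\lambda(g-\mathbb E g)}\le e^{\lambda^2/(2d)}\qquad(\lambda\in\mathbb R).
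$$

This applies to $\mu[F]$. Let $Y=g-\mathbb E g$ and $\tau=2\sqrt{L/d}$, so that $\eta\tau=\rho/2$ and $\eta^2\le d$. We obtain

$$
\mathbb E e^{2\eta|Y|}\le2e^2,\qquad \mathbb P(|Y|>\tau)\le2e^{-2L}.
$$

The quantity $e^y-1-y$ is at most $y^2$ when $|y|\le1$, and is always at most $e^{|y|}$. Splitting at $|Y|=\tau$ and using the Cauchy–Schwarz inequality,

$$
\mathbb E e^{\eta Y}\le1+\eta^2\tau\,\mathbb E|Y|+2e^{1-L}\le1+\frac{\eta\rho}{2}\mathbb E|Y|+\frac1N.
$$

Since $\Phi(F+g)-\Phi(F)=\mathbb E g+\eta^{-1}\log\mathbb E e^{\eta Y}$ and $1/\eta\le A$, property (b) follows.

**Property (c).** We use the shrinking argument of Blum and Kalai (1999). Let $z^*$ maximize $F$, and let $K=z^*+(Z-z^*)/N\subseteq Z$. Then $\mu[0](K)\ge e^{-d/2}N^{-d}$, and $F\ge F(z^*)-2$ on $K$. Hence

$$
\max F-\Phi(F)\le2+\frac{d/2+d\log N}{\eta}\le\frac{dL}{\eta}.
$$

The last step uses $d/\eta\ge2$ and $\log6>3/2$. □

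### Proof of Proposition 4

We apply exponential weights along a tree of nets, following the chaining technique of online learning (Cesa-Bianchi and Lugosi 1999, Gaillard and Gerchinovitz 2015).

**The tree.** Let $\delta_l=2^{1-l}$, and choose $\Lambda$ with $\delta_\Lambda\le1/N$. For $0\le l\le\Lambda$, the nodes at level $l$ form a maximal subset of $Z$ with pairwise distances greater than $\delta_l$. Level $0$ consists of one root. Attach each node at level $l+1$ to a node at level $l$ within distance $\delta_l$. Call the nodes at level $\Lambda$ leaves, and delete the other nodes that have no leaf below them.

By comparing volumes, a node has at most $5^d$ children. The leaves below a node at level $l$ form a set of diameter at most $r_l=4\delta_l$.

Set $\theta_l=\rho\,2^{-l/2}/16$ and $\eta_l=\theta_l/r_l$. Then

$$
\sum_l\theta_l\le\rho/4,\qquad \sum_l1/\eta_l\le512/\rho.
$$

At a leaf $u$, define $\Phi_u(F)=F(u)$. At a node $u$ of level $l<\Lambda$ with set of children $C_u$, define

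$$
\Phi_u(F)=\frac1{\eta_l}\log\Big(\frac1{|C_u|}\sum_{w\in C_u}e^{\eta_l\Phi_w(F)}\Big).
$$

Let $\Phi$ be the value at the root. Let $\mu[F]$ be the law of the leaf reached by descending from the root, choosing the child $w$ with probability proportional to $e^{\eta_l\Phi_w(F)}$.

**Properties (a) and (c).** Property (a) is clear. For $w\in C_u$, we have $\Phi_w\le\Phi_u+d\log5/\eta_l$. The leaves form a $1/N$-net, so every $N$-Lipschitz $F$ satisfies

$$
\max F\le\Phi(F)+1+512\,d\log5/\rho\le\Phi(F)+A.
$$

**Property (b).** Let $\Delta_u=\Phi_u(F+g)-\Phi_u(F)$ and $\bar g=\mathbb E g$. Write $\mathbb E_u$ for expectation under the descent started at $u$. If $w$ is the random child of $u$, then

$$
\Delta_u=\eta_l^{-1}\log\mathbb E_ue^{\eta_l\Delta_w}.
$$

In particular, $\Delta_u$ lies between the minimum and maximum of $g$ over the leaves below $u$. We show by induction from the leaves that, for $u$ at level $l$,

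$$
\mathbb E_ug\le\Delta_u\le\mathbb E_ug+\beta_l\,\mathbb E_u|g-\bar g|,\qquad 
\beta_l=\prod_{s=l}^{\Lambda-1}(1+\theta_s)-1. \tag{8}
$$

At a leaf this is an equality. The lower bound propagates by Jensen's inequality.

For the upper bound, $Y=\Delta_w$ takes values in an interval of length $r_l$. Let $a$ be the point of that interval nearest to $\bar g$. Then

$$
\operatorname{Var}Y\le\mathbb E_u(Y-a)^2\le r_l\,\mathbb E_u|Y-\bar g|.
$$

Since $\eta_lr_l\le1$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\Delta_u\le\mathbb E_uY+\eta_l\operatorname{Var}Y\le\mathbb E_uY+\theta_l\,\mathbb E_u|Y-\bar g|.
$$

By the induction hypothesis,

$$
\mathbb E_uY\le\mathbb E_ug+\beta_{l+1}\mathbb E_u|g-\bar g|,\qquad 
\mathbb E_u|Y-\bar g|\le(1+\beta_{l+1})\,\mathbb E_u|g-\bar g|.
$$

This proves (8). At the root, $\beta_0\le e^{\rho/4}-1\le\rho/2$, which gives (b). □

### Proof of Theorem 4

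By Lemma 1, it suffices to construct responders.

**Part (iv).** Let $m=N$ and $r=k^{-1/d}/2$. By volume, $k$ balls of radius $r$ do not cover $B$. In round $t$, choose $z_t\in B$ at distance at least $r$ from $S_{tt}$. Answer $\varphi_{tt}(z)=r-\|z-z_t\|$, and $\varphi_{it}=0$ for $i\ne t$. The left side of (7) equals $r/N=2\zeta$.

**Parts (i)–(iii): the responder.** Let $\gamma$ equal $0$, $\sqrt\omega$ and $\omega$ in the three cases, respectively. Define

$$
T=\min\{N,\lfloor(32\gamma)^{-2}\rfloor\},\qquad \theta=\frac1{4\sqrt T},\qquad M=10^5N^2,
$$

with $T=N$ if $\gamma=0$. The hypotheses give $T\ge1$ and $\gamma\le\theta/8$.

Divide the rounds into $Q=\lceil N/T\rceil\le2N/T$ epochs of length $T$, completing the last one by repeating the player's final move. Let $m=QM$. Each epoch has its own group of $M$ constraints, and all other constraints receive the answer zero during that epoch.

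Fix an epoch. Index its rounds by $t\in[T]$ and its constraints by $i\in[M]$. For each $i$, the responder keeps a stopped random walk

$$
y_{i1}=0,\qquad y_{i,t+1}=y_{it}+\theta a_{it}v_{it},\qquad a_{it}=\mathbf 1\{\|y_{it}\|\le1/2\}.
$$

It answers $\varphi_{it}=(\ell_{it}-p_{it})/2$. The unit vector $v$, the affine function $\ell$ and the convex function $p$ are defined as follows, with indices omitted and fresh randomness each time.

- *Case (i).* Choose a hyperplane $\{u^\top z=b\}$ containing $S$, with $\|u\|=1$, and a uniform sign $\xi$. Set $v=\xi u$, $\ell(z)=\xi(u^\top z-b)$ and $p=0$.

- *Case (ii).* Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Set $\ell(z)=v^\top z$, and let $p$ be the constant $\max_{s\in S}(v^\top s)_+$.

- *Case (iii).* Draw $v$ as in (ii). Set $\ell(z)=v^\top(z-y)$ and $p(z)=q(v)\,q(z-y)$, where
$$
q(w)=\max_{s\in S\setminus\{y\}}\frac{\big((s-y)^\top w\big)_+}{\|s-y\|},
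$$
and an empty maximum is zero.

In case (iii), each $s\in S$ has $q(s-y)=\|s-y\|$, so $\ell(s)\le\|s-y\|\,q(v)=p(s)$. Thus in every case $\varphi$ is concave, $1$-Lipschitz and nonpositive on $S$. Moreover, $|\ell|\le2$ and $0\le p\le2$ on $B$, and $\nabla\ell=v$. Both $v$ and $\ell(y)$ have mean zero given all earlier choices.

Let $z_i=y_{i,T+1}$, which lies in $B$. We establish three estimates by Chebyshev's inequality.

**Most walks do not stop.** We have

$$
\sum_i\|z_i\|^2=\theta^2\sum_{i,t}a_{it}+2\theta\sum_{i,t}a_{it}\,y_{it}^\top v_{it}.
$$

The first term is at most $M/16$. The second is a sum of martingale differences with variance at most $M/16$. Except with probability $16/M$, the total is therefore at most $M/8$. In that event, at least $M/2$ walks end with $\|z_i\|\le1/2$. These walks never stopped, so $\sum_ia_{it}\ge M/2$ for every $t$.

**The affine terms are large.** For fixed $t$,

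$$
\sum_i\ell_{it}(z_i)=\theta\sum_ia_{it}+\Big[\sum_i\ell_{it}(y_{it})+\theta\sum_i\sum_{s>t}a_{is}\,v_{it}^\top v_{is}\Big].
$$

The bracket is a sum of martingale differences with variance at most $4M+\theta^2TM\le5M$. Its absolute value exceeds $\theta M/8$ with probability at most $5120\,T/M$.

**The convex terms are small.** In case (i) there is nothing to prove. Otherwise, condition on the history up to and including the player's move in round $t$. The variable $p_{it}(z_i)$ then depends only on $(v_{is})_{s\ge t}$. These variables are therefore independent over $i$, and they lie in $[0,2]$.

For any fixed $u\in B$ and $\lambda\in\mathbb R$,

$$
\mathbb E\exp(\lambda u^\top v_{it})\le e^{\lambda^2/(2d)}.
$$

By successive conditioning and $T\theta^2\le1$, the same bound holds with $z_i-y_{it}$ in place of $v_{it}$. If $W$ is the maximum of the positive parts of at most $k$ such inner products, then

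$$
\mathbb E W^2\le\int_0^\infty\min\{1,ke^{-dr/2}\}\,dr=\omega.
$$

This gives $\mathbb E p_{it}(z_i)\le\sqrt\omega$ in case (ii). In case (iii), the Cauchy–Schwarz inequality gives $\mathbb E p_{it}(z_i)\le\omega$. In both cases the mean is at most $\gamma\le\theta/8$, and the variance of the sum is at most $M$. Hence $\sum_ip_{it}(z_i)\le\theta M/4$, except with probability $1024\,T/M$.

**Conclusion.** Over all rounds and epochs, the probability that some estimate fails is at most

$$
\frac{Q(16+6144\,T^2)}{M}\le\frac{12320N^2}{M}<\frac18.
$$

If none fails, then in every round

$$
\sum_i\varphi_{it}(z_i)\ge\frac{\theta M}{2}\Big(\frac12-\frac18-\frac14\Big)=\frac{\theta M}{16}.
$$

Dividing by $m\le2NM/T$, the left side of (7) is at least $\sqrt T/(128N)$. Finally, $\sqrt T\ge\min\{\sqrt N,1/(64\gamma)\}$, so the responder wins at the stated level. □
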